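\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\def\Ab{{\bm A}}\def\Bb{{\bm B}}\def\Db{{\bm D}}\def\Eb{{\bm E}}
\def\Fb{{\bm F}}\def\Gb{{\bm G}}\def\Hb{{\bm H}}\def\Ib{{\bm I}}
\def\Kb{{\bm K}}\def\Mb{{\bm M}}\def\Pb{{\bm P}}\def\Qb{{\bm Q}}
\def\Rb{{\bm R}}\def\Sb{{\bm S}}\def\Ub{{\bm U}}\def\Vb{{\bm V}}
\def\Wb{{\bm W}}\def\Xb{{\bm X}}\def\Yb{{\bm Y}}\def\Zb{{\bm Z}}
\def\eb{{\bm e}}\def\tb{{\bm t}}\def\ub{{\bm u}}\def\vb{{\bm v}}
\def\wb{{\bm w}}\def\xb{{\bm x}}\def\yb{{\bm y}}\def\zb{{\bm z}}
\def\Sigmab{{\bm\Sigma}}\def\Omegab{{\bm\Omega}}\def\omegab{{\bm\omega}}
\def\Xib{{\bm\Xi}}\def\0{{\bm 0}}
\newcommand{\ii}{{[i]}}
\newcommand{\spn}{{\rm sp}}
\newcommand{\Err}{{\mathcal E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
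\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Integrating Non-Gaussian and Faulty Random Sketches\\
for Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integrated singular value decomposition merges the ranges of many
small random sketches by averaging their projection matrices. Its
consistency relies on Gaussian symmetry, and its behavior under column
sampling was left open. We show that under column sampling the average
can be worse than one sketch by an arbitrarily large factor. We then give
an integration rule for every isotropic sketch with finite fourth
moments. The rule sees only $N$ subspaces of dimension at most $\ell$,
and it draws a subspace of dimension at most $r$. Suppose that a fraction
$\alpha$ of the subspaces come from independent sketches with variance
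constant $\kappa$ at target rank $k$, and that the others are arbitrary.
If $r\ge\kappa\ell/\alpha$, then in the limit $N\to\infty$ the squared
Frobenius error, averaged over the draw, is at most that of the best
rank-$k$ approximation. No spectral gap is needed. One may take
$\kappa\ell=\ell+k+1$ for Gaussian, sign, sparse sign, and randomized
Hadamard sketches, and $\kappa\ell=\ell-1+\mu k$ for column sampling with
coherence $\mu$. For integers $\kappa$ and $1/\alpha$ with
$\kappa\ell>k$, the threshold is exact in the worst case over sketches:
below it, no rule based on the subspaces has a bounded error ratio. At
twice the threshold, we bound the number of sketches needed for a given
relative error independently of the size and spectrum of the matrix. The
upper bounds follow from one deterministic inequality that holds for
every family of subspaces. A globally convergent rescaling iteration
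computes the rule to any prescribed tolerance.
\end{abstract}

\section{Introduction}

Low-rank approximation is one of the main uses of the singular value
decomposition (SVD) in scientific computing and statistics. For a real
$m\times n$ matrix $\Ab$ with singular values
$\sigma_1\ge\sigma_2\ge\cdots$, the benchmark is the truncated SVD
\begin{equation}\label{eq:svd}
\Ab_k=\Ub_k\Sigmab_k\Vb_k^\top,\qquad
T_k:=\|\Ab-\Ab_k\|_F^2=\sum_{j>k}\sigma_j^2 .
\end{equation}
Randomized algorithms approach this benchmark by projecting $\Ab$ onto
the range of a sketch $\Ab\Omegab$, where $\Omegab$ is a random
$n\times\ell$ matrix. For Gaussian $\Omegab$ and $\ell\ge k+2$, the
expected squared error is at most $(1+k/(\ell-k-1))T_k$ \cite{hmt}.
Column sampling and sparse or structured sketches are cheaper to apply.
They are surveyed in \cite{hmt,woodruff}, and recent results on the
accuracy of a single sketch appear in \cite{ew,tw,yang}.

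Chen, Chang, Huang, Chen, Lin, and Wang \cite{isvd} proposed to gain
accuracy by repeating a small sketch. Their integrated SVD (iSVD) keeps
the ranges of $N$ independent sketches and merges them through the
average of their projection matrices. They proved that for Gaussian
sketches the population average has the left singular vectors of $\Ab$
as its eigenvectors, in the correct order. The first question they left
open is how integration performs under column sampling.

Later analyses of averaged projections depend on symmetry or leave a bias
that does not decrease with $N$. In distributed principal component
analysis, the average is unbiased for symmetric innovations and
sufficiently accurate local estimates; for other distributions its bias
is controlled by the local sample size and an eigengap \cite{fan}. For
sub-Gaussian sketches, the mean projection is known up to an error
governed by the stable rank \cite{dllm}. Faulty subspaces are treated in
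\cite{cd}, under an eigengap and an honest majority.

In this article we construct an integration rule that uses the same data
as iSVD, namely the subspaces, and needs no symmetry, gap, or honest
majority. Our results are the following.
\begin{itemize}
\item Plain averaging fails under uniform column sampling, even for
incoherent matrices. Its limiting error can exceed $T_k$ by any factor,
for every output dimension below $m$ (Theorem~\ref{thm:fail}).

\item Every finite family of subspaces has a \emph{balanced pair} of
matrices (Theorem~\ref{thm:key}). This deterministic theorem takes over
the role of Gaussian symmetry. It also yields one subspace that competes
with every sufficiently large subfamily, for all matrices at once
(Theorem~\ref{thm:oracle}). A rescaling iteration computes an
approximately balanced pair from any family (Theorem~\ref{thm:alg}).

\item Let the sketch be isotropic with variance constant $\kappa$, as
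defined in \eqref{eq:kappa}, and let a fraction $\alpha$ of the subspaces
be independent sketches. With output dimension $r\ge\kappa\ell/\alpha$,
the limiting mean squared error of an exactly balanced pair is at most
$T_k$ (Theorem~\ref{thm:slln}). For integers $\kappa$ and $1/\alpha$
with $\kappa\ell>k$, every rule of smaller output dimension has an
unbounded error ratio for some such sketch (Theorem~\ref{thm:lower}).

\item At twice this dimension, the error $(1+\varepsilon)T_k$ is reached
with probability $0.99$ from $\widetilde O(r^2/\varepsilon^2)$ genuine
sketch columns in total, where $\widetilde O$ hides powers of
$\log(r/\varepsilon)$. The count drops to $\widetilde O(r/\varepsilon)$
for Gaussian and sign sketches and for column sampling with suitable
probabilities (Theorem~\ref{thm:rate}). For $r=O(k)$, this matches the
bound for one large Gaussian sketch up to logarithms.
\end{itemize}
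As in the single-sketch bound above, the output dimension is in general
larger than the rank $k$ of the benchmark. We also show that no rule can
consistently recover the singular vectors themselves from column-sampled
ranges (Theorem~\ref{thm:lower}(c)).

Our construction draws on several earlier ideas. Rescaling vectors until
their leverage scores agree goes back to Tyler \cite{tyler}, Barthe
\cite{barthe}, and Forster \cite{forster}. It was extended to subspaces
in \cite{amr,ggow} and applied to subspace recovery in \cite{hm}.
Reweighting to reduce leverage appears in \cite{cohen}, and scores based
only on the leading eigenvectors appear in \cite{sift}. Output dimensions
larger than $k$ are used against outlying columns in \cite{scv,bk}. The
new ingredient is inequality \eqref{eq:bal}, which charges the variance
of a sketch only to the part of the matrix that the output captures.

Section~\ref{sec:svd} introduces the rule, and Section~\ref{sec:int}
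shows how to compute it. Section~\ref{sec:stat} contains the statistical
analysis, Section~\ref{sec:lower} the lower bounds, and
Section~\ref{sec:con} our conclusions. Proofs are collected in the
Appendix.

Vectors and matrices are printed in bold face, $\eb_j$ is the $j$th
coordinate vector, and $\preceq$ is the positive semidefinite order. The
spectral and Frobenius norms are $\|\cdot\|_\spn$ and $\|\cdot\|_F$. For
$\Wb\succeq\0$ and a vector or matrix $\Xb$, we write
$\|\Xb\|_\Wb^2=\tr(\Xb^\top\Wb\Xb)$. We assume $1\le k<{\rm rank}(\Ab)$,
and $C$ denotes absolute constants. Table~\ref{tab:not} lists the main
symbols.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
$k$, $T_k$ & Target rank and optimal squared error in \eqref{eq:svd}\\
$N$, $\ell$ & Number of subspaces and a bound on their dimensions\\
$r$ & Bound on the output dimension, an integer with $r\ge\ell$\\
$\Qb_\ii$, $\Pb_\ii$ & Orthonormal basis of the $i$th subspace and
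 $\Qb_\ii\Qb_\ii^\top$\\
\hline
$(\Hb,\Mb)$, $\Kb$ & A balanced pair and $\Kb=\Ib-\Mb+\Hb$\\
$\Pb$, $E_\Pb$ & The output projection and the mean over its draw\\
$\Err(\Mb)$ & Mean squared error in \eqref{eq:err}\\
\hline
$\kappa$, $\mu$ & Variance constant \eqref{eq:kappa} and coherence
 \eqref{eq:mu}\\
$\alpha$, $N_0$ & Fraction and number of genuine sketches\\
\hline
\end{tabular}
\caption{Main symbols.}\label{tab:not}
\end{table}

\section{Low-Rank Approximation via General Random Sketches}
\label{sec:svd}

We first show why a new rule is needed. We then describe the algorithm
and the representation of the subspaces on which it rests.

\subsection{Averaged Projections under Column Sampling}

The iSVD of \cite{isvd} returns the span of the leading $\ell$
eigenvectors of
\[
\overline\Pb=\frac1N\sum_{i=1}^N\Pb_\ii .
\]
In \emph{column sampling} with probabilities $p_1,\dots,p_n>0$, the
$\ell$ columns of $\Omegab$ are independent, and each equals
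$\eb_j/\sqrt{\ell p_j}$ with probability $p_j$. The \emph{coherence} is
at most $\mu$ if
\begin{equation}\label{eq:mu}
\|\Vb_k^\top\eb_j\|^2\le\mu k\,p_j,\qquad j=1,\dots,n .
\end{equation}
Necessarily $\mu\ge1$. Small coherence is the standard condition under
which uniform sampling works well. It does not protect the average.

\begin{thm}[Failure of averaging]\label{thm:fail}
Let $k=1$, $\ell\ge1$, $m\ge2$, and $\Gamma>0$. There is an
$m\times(2m-2)$ matrix $\Ab$ for which uniform column sampling has
coherence at most $3$ and the following hold.
\begin{itemize}
\item[(a)] A single sketch satisfies
$\|(\Ib-\Pb_{[1]})\Ab\|_F^2\le2T_1$ with probability at least
$1-2^{-\ell}$.
\item[(b)] For any $s<m$, let $\Pb$ project onto the leading $s$
eigenvectors of $\overline\Pb$. With probability one,
$\liminf_{N\to\infty}\|(\Ib-\Pb)\Ab\|_F^2\ge\Gamma T_1$.
\end{itemize}
\end{thm}

The few sketches that miss the dominant direction tilt the eigenvectors
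of $\overline\Pb$ by an angle that does not decrease with $N$. This angle
is then multiplied by $\sigma_1$. See Appendix~\ref{a:fail} for the
proof.

\subsection{The Balanced Integrated SVD}

Algorithm~\ref{alg:bsvd} keeps the outline of iSVD and changes the
integration step. It replaces $\overline\Pb$ by a matrix $\Mb$ with
$\0\preceq\Mb\preceq\Ib$ and $\tr\Mb\le r$.

\begin{algorithm}[ht]
\caption{Balanced integrated SVD.}\label{alg:bsvd}
\begin{algorithmic}[1]
\REQUIRE $\Ab$, $k$, $\ell$, $r$, $N$
\ENSURE A projection $\Pb$ of rank at most $r$ and an approximation
 $\widehat\Ab_k$ of rank at most $k$
\STATE Compute an orthonormal basis $\Qb_\ii$ of
 $\range(\Ab\Omegab_\ii)$ for $i=1,\dots,N$
\STATE Compute a balanced pair $(\Hb,\Mb)$ from the $\Qb_\ii$
 (Algorithm~\ref{alg:bal})
\STATE Draw $\Pb=\Qb\Qb^\top$, where the columns of $\Qb$ are
 orthonormal eigenvectors of $\Mb$ \label{st:draw}
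\STATE Compute the SVD of $\Qb^\top\Ab$ and set
 $\widehat\Ab_k=\Qb(\Qb^\top\Ab)_k$
\end{algorithmic}
\end{algorithm}

Step~\ref{st:draw} uses systematic sampling \cite{madow}; drawing a
projection with a prescribed mean is also familiar from \cite{wk}. Divide
$[0,\tr\Mb)$ into consecutive half-open intervals whose lengths are the
eigenvalues of $\Mb$. Draw $u$ uniformly from $[0,1)$, and keep an
eigenvector if its interval meets $u+\mathbb Z$. At most $r$ eigenvectors
are kept, each with probability equal to its eigenvalue, and those with
eigenvalue one are always kept. Hence $E_\Pb\Pb=\Mb$, and the mean
squared error is
\begin{equation}\label{eq:err}
\Err(\Mb):=E_\Pb\|(\Ib-\Pb)\Ab\|_F^2=\|\Ab\|_{\Ib-\Mb}^2 .
\end{equation}

\subsection{A Balanced Representation of the Sketched Subspaces}

\begin{defn}\label{def:bal}
Let $c\ge1$ and $\eta\ge0$. A pair of symmetric matrices $(\Hb,\Mb)$ is
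\emph{$(c,\eta)$-balanced of size $r$} if
\begin{equation}\label{eq:adm}
\0\preceq\Hb\preceq\Mb\preceq\Ib,\qquad(\Ib-\Mb)(\Mb-\Hb)=\0,\qquad
\tr\Mb\le r,
\end{equation}
and if, with $\Kb=\Ib-\Mb+\Hb$,
\begin{equation}\label{eq:bal}
\Big\|\frac1N\sum_{i=1}^N\yb_i\Big\|_\Kb^2\le
\frac{c\,\ell}{r}\cdot\frac1N\sum_{i=1}^N\|\yb_i\|_{\Hb+\eta\Ib}^2
\qquad\mbox{for all }\yb_i\in\range(\Qb_\ii).
\end{equation}
The pair is \emph{exactly balanced} if $c=1$ and $\eta=0$.
\end{defn}

Note that $\Hb\preceq\Kb\preceq\Ib$. For an exactly balanced pair,
\eqref{eq:bal} therefore strengthens Jensen's inequality in two ways. It
gains the factor $\ell/r$, and its right side uses a smaller seminorm,
whose matrix has trace at most $r$. The following is our key theorem. It
is proved in Appendix~\ref{a:alg}.

\begin{thm}[Existence of balanced pairs]\label{thm:key}
For any $N$ subspaces of $\mathbb R^m$ of dimension at most $\ell$ and
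any integer $r\ge\ell$, there is an exactly balanced pair of size $r$.
\end{thm}

As an example, suppose that all the subspaces are spanned by coordinate
vectors, and put $a_j=(r/\ell)\overline\Pb_{jj}$. Take $\Mb$ and $\Hb$
diagonal, with $\Mb_{jj}=\Hb_{jj}=a_j$ if $a_j\le1$, and with
$\Mb_{jj}=1$ and $\Hb_{jj}=0$ otherwise. Then \eqref{eq:bal} is the
Cauchy--Schwarz inequality in each coordinate. In this commuting case,
$\Mb$ is a rescaled and capped version of $\overline\Pb$. In general, its
eigenvectors differ from those of $\overline\Pb$.

The link between balance and approximation is short. Since $\Ab_k$ and
$\Ab-\Ab_k$ have orthogonal row spaces and $\Hb\preceq\Mb$,
\begin{equation}\label{eq:link}
\Err(\Mb)-T_k=\|\Ab_k\|_{\Ib-\Mb}^2-\|\Ab-\Ab_k\|_\Mb^2
\le\|\Ab_k\|_\Kb^2-\|\Ab\|_\Hb^2 .
\end{equation}
The two terms on the right correspond to the two sides of
\eqref{eq:bal}. In Section~\ref{sec:stat} we take $\yb_i$ to be a column
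of $\Ab\Omegab_\ii\Omegab_\ii^\top\Vb_k$. The algorithm cannot form this
matrix, because $\Vb_k$ is unknown. It does not need to, because
\eqref{eq:bal} holds for every choice of the $\yb_i$.

A first consequence requires no model for the subspaces. Its proof is in
Appendix~\ref{a:oracle}.

\begin{thm}[Comparison with every large subfamily]\label{thm:oracle}
Let $(\Hb,\Mb)$ be $(c,\eta)$-balanced of size $r$, and let $\Pb$ be any
outcome of Step~\ref{st:draw}. For every
${\mathcal I}\subseteq\{1,\dots,N\}$ with $|{\mathcal I}|>cN\ell/r$,
\begin{equation}\label{eq:oracle}
\Big(1-\frac{cN\ell}{r|{\mathcal I}|}\Big)(\Ib-\Pb)\preceq
\frac1{|{\mathcal I}|}\sum_{i\in{\mathcal I}}(\Ib-\Pb_\ii)+\eta\Ib .
\end{equation}
\end{thm}

For instance, take an exactly balanced pair with $r=4\ell$. For every
matrix $\Ab$, the error of $\Pb$ is then at most $\sqrt2$ times the
median error of the $N$ subspaces, in the spectral norm and in the
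Frobenius norm. This excludes the behavior in Theorem~\ref{thm:fail}. For
$c=1$ and $\eta=0$, the ratio $\ell/r$ in \eqref{eq:oracle} cannot be
replaced by any number below $\ell/(r+1)$. To see this, take the $r+1$
cyclic shifts of a coordinate subspace in $\mathbb R^{r+1}$, for which
$\overline\Pb=\ell\Ib/(r+1)$, and let ${\mathcal I}$ contain all of them.

\section{Balancing of Sketched Subspaces}\label{sec:int}

This section constructs balanced pairs. We choose a basis $\Yb_\ii$ of
each subspace, not necessarily orthonormal, and read off $\Hb$ and $\Mb$
from
\[
\Sb=\sum_{i=1}^N\Yb_\ii\Yb_\ii^\top .
\]
The choice $\Yb_\ii=\Qb_\ii/\sqrt N$ gives $\Sb=\overline\Pb$ and serves
as the initial iterate.

\subsection{The Objective Function}

Fix tolerances $\zeta\in(0,1]$ and $\eta\in(0,1/2]$, and set
\[
\nu=1+\Big\lceil\frac{\log(1/\eta)}\zeta\Big\rceil,\qquad
\theta=\frac{e^{-\zeta}r}{N\ell},\qquad
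\gamma=\log\Big(1+\frac\zeta{5\nu}\Big).
\]
Let $h(s)=s^{\nu-1}$ for $0\le s\le1$ and $h(s)=1/s$ for $s\ge1$, and let
$f(s)=\int_0^sh(t)\,dt$. Functions act on symmetric matrices through
their eigenvalues. We decrease the objective
\begin{equation}\label{eq:Phi}
\Phi=\tr f(\Sb)+\eta\tr\Sb
-\theta\sum_{i=1}^N\log\det(\Yb_\ii^\top\Yb_\ii).
\end{equation}
The \emph{score} of a basis vector $\yb$ is
$\yb^\top(h(\Sb)+\eta\Ib)\yb$. If $h(s)$ were $1/s$ everywhere and $\eta$
were zero, it would be the usual leverage score, and \eqref{eq:Phi} would
be the objective behind the scalings in \cite{barthe,hm,ggow}. Our $h$
suppresses the eigenvalues below one, which keeps the trace of $\Hb$
small.

Scores change slowly when several basis vectors are rescaled in the same
direction. The following lemma is proved in Appendix~\ref{a:stab}.

\begin{lem}\label{lem:stab}
Let $\0\preceq\Eb\preceq\Sb$, $\Sb_v=\Sb+(e^v-1)\Eb$, and
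$g(v)=\tr(h(\Sb_v)\Eb)$. For $0\le v\le\gamma$, we have
$g(v)\le e^{\zeta/2}g(0)$ and $g(-v)\ge e^{-\zeta/2}g(0)$.
\end{lem}

\subsection{The Balancing Algorithm}

Algorithm~\ref{alg:bal} shortens basis vectors with large scores and
lengthens those with small scores. One pass through the loop needs a thin
SVD of $[\Yb_{[1]},\dots,\Yb_{[N]}]$ and $N$ eigendecompositions of order
at most $\ell$. The matrix $\Ab$ is not accessed.

\begin{algorithm}[ht]
\caption{Balancing of $\{\Qb_\ii\}_{i=1}^N$.}\label{alg:bal}
\begin{algorithmic}[1]
\REQUIRE $\Qb_{[1]},\dots,\Qb_{[N]}$, $r$, $\zeta$, $\eta$
\ENSURE An $(e^{3\zeta},2\eta)$-balanced pair $(\Hb,\Mb)$ of size $r$
\STATE Set $\Yb_\ii\leftarrow\Qb_\ii/\sqrt N$ for all $i$
\LOOP
\STATE Multiply each $\Yb_\ii$ on the right by an orthogonal matrix so
 that $\Yb_\ii^\top(h(\Sb)+\eta\Ib)\Yb_\ii$ is diagonal
 \label{st:rot}
\IF{some columns have scores above $e^\zeta\theta$}
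\STATE Multiply all these columns by $e^{-\gamma/2}$
\ELSIF{some columns have scores below $e^{-\zeta}\theta$}
\STATE Multiply all these columns by $e^{\gamma/2}$
\ELSE
\STATE Return $\Mb=\min(\Sb,1)^\nu$ and $\Hb=\Mb\max(\Sb,1)^{-1}$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Remarks}

\begin{thm}[Global convergence]\label{thm:alg}
For any $N$ subspaces of dimension at most $\ell$ and any integer
$r\ge\ell$, Algorithm~\ref{alg:bal} stops and returns an
$(e^{3\zeta},2\eta)$-balanced pair of size $r$. The total number of
column rescalings, summed over all passes, is at most
\[
24\,\nu\zeta^{-2}N\ell\,\big(6+\log(r/\eta)\big)
=O\big(N\ell\,\zeta^{-3}\log^2(r/\eta)\big).
\]
\end{thm}

See Appendix~\ref{a:alg} for the proof. We add two remarks. First, the
tolerances play different roles in the error bounds below. The factor
$e^{3\zeta}$ affects only the required output dimension. The parameter
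$\eta$ gives an additive error, and it enters the operation count only
through its logarithm. Second, the count assumes exact arithmetic. It
establishes polynomial complexity, and we do not claim that the method is
faster than one large sketch.

\section{Statistical Analysis}\label{sec:stat}

We call a random $n\times\ell$ matrix $\Omegab$ \emph{isotropic with
variance constant $\kappa$} if
\begin{equation}\label{eq:kappa}
E(\Omegab\Omegab^\top)=\Ib,\qquad
E(\Omegab\Omegab^\top\Vb_k\Vb_k^\top\Omegab\Omegab^\top)
\preceq\kappa\Ib .
\end{equation}
Every isotropic sketch with finite fourth moments has such a constant.
We do not require a single sketch to be accurate or to be injective on
the leading singular subspace, and $\ell<k$ is allowed. The next lemma is
proved in Appendix~\ref{a:kappa}.

\begin{lem}\label{lem:kappa}
Condition \eqref{eq:kappa} implies $\kappa\ge1$ and $\kappa\ell\ge k$. It
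holds in the following cases.
\begin{itemize}
\item[(a)] Column sampling with coherence at most $\mu$, with
$\kappa\ell=\ell-1+\mu k$.
\item[(b)] Independent ${\mathcal N}(0,1/\ell)$ entries, with
$\kappa\ell=\ell+k+1$.
\item[(c)] $\Omegab=\Db\Rb$, with $\kappa\ell=\ell+k+1$. Here $\Db$ is a
diagonal matrix of independent uniform signs, independent of $\Rb$, the
rows of $\Rb$ have unit length, and
$E\{(\Rb\Rb^\top)_{ab}^2\}\le1/\ell$ for $a\ne b$.
\end{itemize}
\end{lem}

Case (c) covers dense sign matrices, CountSketch, sparse sign matrices
with a fixed number of nonzeros per row, and the subsampled randomized
Hadamard transform.

We use the following \emph{sampling model}. Let
$\Omegab_{[1]},\Omegab_{[2]},\dots$ be independent copies of a matrix
satisfying \eqref{eq:kappa}, and fix $\alpha\in(0,1]$. The list of $N$
subspaces contains, in unknown positions, the ranges of $\Ab\Omegab_\ii$
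for $i\le N_0:=\lceil\alpha N\rceil$. We call these \emph{genuine}. The
other subspaces have dimension at most $\ell$ and are otherwise
arbitrary. They may depend on $\Ab$ and on the genuine sketches.

\medskip
{\bf Strong consistency of the error.} Our main statistical result shows
that neither the bias of the sketch nor the faulty subspaces leave any
excess error in the limit. The proof is in Appendix~\ref{a:slln}.

\begin{thm}[Optimal limiting error]\label{thm:slln}
In the sampling model, let $(\Hb_N,\Mb_N)$ be any $(c,\eta)$-balanced
pairs of size $r\ge c\kappa\ell/\alpha$. With probability one,
\[
\limsup_{N\to\infty}\Err(\Mb_N)\le T_k+\eta\|\Ab\|_F^2 .
\]
In particular, exactly balanced pairs of size $r\ge\kappa\ell/\alpha$
satisfy $\limsup_{N\to\infty}\Err(\Mb_N)\le T_k$.
\end{thm}

Thus, without faults, any $r\ge\ell-1+\mu k$ suffices for column
sampling. For the matrix in Theorem~\ref{thm:fail}, we may take
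$r=\ell+2$, whereas averaging fails even with dimension $m-1$.

The conclusion for exactly balanced pairs also holds when
$(\Ab\Ab^\top)^q\Ab$ is sketched in place of $\Ab$, as in \cite{isvd}.
Let $\ub_j$ be the left singular vectors and put
$w_j=\ub_j^\top\Mb_N\ub_j$. The theorem and the equality in
\eqref{eq:link}, applied to the powered matrix, give
\[
\sum_{j\le k}\sigma_j^{4q+2}(1-w_j)\le
\sum_{j>k}\sigma_j^{4q+2}w_j+o(1).
\]
Dividing by $\sigma_k^{4q}$ yields the same inequality with exponent $2$.

\medskip
{\bf Rate of convergence.} Doubling the output dimension gives a
finite-sample bound. See Appendix~\ref{a:rate} for the proof.

\begin{thm}[Dimension-free sample size]\label{thm:rate}
In the sampling model, let $r\ge2c\kappa\ell/\alpha$,
$\varepsilon,\delta\in(0,1/2]$, and $L=\log(r/(\varepsilon\delta))$.
There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:N}
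N_0\ell\ge\frac{Cr}\varepsilon\Big(\Psi+\frac1\delta\Big),
\end{equation}
then with probability at least $1-\delta$ every $(c,\eta)$-balanced pair
of size $r$ satisfies
\[
\Err(\Mb)\le(1+\varepsilon)T_k+2m\eta\|\Ab\|_F^2 .
\]
Here we may take
\begin{itemize}
\item[(a)] $\Psi=rL/\varepsilon$ for every sketch satisfying
\eqref{eq:kappa};
\item[(b)] $\Psi=L^2$ for independent Gaussian or uniform sign entries of
variance $1/\ell$;
\item[(c)] $\Psi=\mu L^3$ for column sampling, provided that
\eqref{eq:mu} holds and $\|(\Ab-\Ab_k)\eb_j\|^2\le\mu T_k\,p_j$ for all
$j$.
\end{itemize}
In (b) and (c), $\kappa$ is the constant from Lemma~\ref{lem:kappa}.
\end{thm}

If $\Ab$ has no zero column, the conditions in (c) hold with $\mu=2$ when
$p_j$ is the average of $\|\Vb_k^\top\eb_j\|^2/k$ and
$\|(\Ab-\Ab_k)\eb_j\|^2/T_k$. The integration step does not need to know
the probabilities.

\medskip
{\bf Truncation and spectral error.} Both theorems also control the
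rank-$k$ output of Algorithm~\ref{alg:bsvd}, with an extra term that
involves only $r$ trailing singular values. We set $\sigma_j=0$ for
$j>{\rm rank}(\Ab)$. The proof is in Appendix~\ref{a:slln}.

\begin{cor}\label{cor:trunc}
Suppose that $\Mb$ satisfies \eqref{eq:adm} and
$\Err(\Mb)\le T_k+\Delta$. Put
$\Delta'=\Delta+\sum_{j=k+1}^{k+r}\sigma_j^2$. Then
\begin{gather*}
E_\Pb\|(\Ib-\Pb)\Ab_k\|_F^2\le\Delta',\qquad
E_\Pb\|\Ab-\widehat\Ab_k\|_F^2\le T_k+\Delta',\\
E_\Pb\|(\Ib-\Pb)\Ab\|_\spn^2\le\sigma_{k+1}^2+\Delta' .
\end{gather*}
\end{cor}

\section{Lower Bounds}\label{sec:lower}

An \emph{integration rule of size $s$} is a possibly randomized map from
the list of subspaces to an orthogonal projection $\Pb$ of rank at most
$s$. It may depend on $k$, $N$, $\alpha$, and the distribution of
$\Omegab$, and its running time is not restricted. In this section, $E$
is taken over both the list and the rule. We say that a rule
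\emph{fails} on a class of instances if $E\|(\Ib-\Pb)\Ab\|_F^2/T_k$ is
unbounded on that class.

\begin{thm}[Limits of integration]\label{thm:lower}
The following hold for every $\ell\ge1$ and $N\ge1$.
\begin{itemize}
\item[(a)] Let $\kappa$, $1/\alpha$, and $\alpha N$ be integers, and let
$1\le k<\kappa\ell$. There is a sketch distribution for which every rule
of size $s<\kappa\ell/\alpha$ fails on the instances of the sampling
model with variance constant $\kappa$.
\item[(b)] Let $\mu\ge2$ be an integer. Under uniform column sampling
without faults, every rule of size $s<\mu k$ fails on matrices of
coherence $\mu$.
\item[(c)] Let $k=1$, and let $\mu,m\ge2$ be integers. Under uniform
column sampling without faults, for every rule of size $s<m$ there is a
matrix with $m$ rows and coherence $\mu$ such that $\sigma_1>\sigma_2$,
$\sigma_1^2\ge\mu\sigma_2^2/2$, and
\[
E\|(\Ib-\Pb)\ub_1\|^2\ge1-s/m .
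\]
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{a:lower}. Part (a) and
Theorem~\ref{thm:slln} locate a sharp transition. At output dimension
$\kappa\ell/\alpha$, the limiting error ratio is at most one. With one
dimension fewer, it is unbounded in the worst case. By part (b), the
corresponding dimension for uniform column sampling lies between $\mu k$
and $\mu k+\ell-1$.

Part (c) explains why we measure the approximation error. The consistency
of singular vectors proved in \cite{isvd} for Gaussian sketches has no
counterpart for uniform column sampling, whatever rule is used. For
$s\le m/2$, part (c) also gives
$E\|(\Ib-\Pb)\Ab_1\|_F^2\ge\mu\sigma_2^2/4$. Hence the first bound in
Corollary~\ref{cor:trunc} has the right order when $k=1$ and
$r=O(\mu)$.

\section{Conclusions}\label{sec:con}

Repeating a small sketch improves accuracy well beyond the Gaussian
case, provided that the subspaces are balanced before they are merged.
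For an isotropic sketch with variance constant $\kappa$, the ranges alone
determine a random subspace of dimension at most
$\lceil\kappa\ell/\alpha\rceil$ whose limiting mean squared error is at
most that of the rank-$k$ SVD. This remains true when all but a fraction
$\alpha$ of the ranges are faulty.

Our lower bounds concern rules that see only the ranges. If the sketches
$\Ab\Omegab_\ii$ themselves are kept and none is faulty, their Gram
matrices can be pooled to estimate $\Ab\Ab^\top$ directly. Two questions
remain open. The first is whether the rate $\widetilde O(r/\varepsilon)$
holds under \eqref{eq:kappa} alone. The second is whether a balanced pair
can be maintained in $O(mr)$ memory as sketches arrive. We have not
studied the practical speed of Algorithm~\ref{alg:bal}.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
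\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Theorem~\ref{thm:fail}}\label{a:fail}

\begin{proof}
For $\xi>0$, let the columns of $\Ab$ be $m-1$ copies of $\eb_1$ and the
vectors $\xi(\eb_j-\eb_{j+1})$, $j=1,\dots,m-1$. Then $\Ab\Ab^\top$ is
$(m-1)\eb_1\eb_1^\top$ plus $\xi^2$ times the Laplacian of a path. As
$\xi\to0$, first-order perturbation gives
$\sigma_1^2=m-1+\xi^2+O(\xi^4)$, and hence
\[
T_1=(2m-3)\xi^2+O(\xi^4).
\]
The first right singular vector tends to the normalized indicator of the
first $m-1$ columns, so the coherence tends to $2$.

(a) With probability $1-2^{-\ell}$, a sketch contains a copy of $\eb_1$.
Its squared error is then at most
$\|(\Ib-\eb_1\eb_1^\top)\Ab\|_F^2=(2m-3)\xi^2$, which is at most $2T_1$
for small $\xi$.

(b) Regard the sampled columns $\xi(\eb_j-\eb_{j+1})$ as edges on the
vertices $1,\dots,m$. The orthogonal complement of the sketched range
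consists of the vectors that are constant on each connected component
and, if $\eb_1$ was sampled, vanish on the component of vertex $1$. The
projection $\Ib-\Pb_{[1]}$ averages over each of the remaining
components. Its entries are therefore nonnegative, and its distribution
does not depend on $\xi$.

With positive probability, all $\ell$ draws give the edge $\{j,j+1\}$,
and then the $(j,j+1)$ entry is $1/2$. Thus $\Ib-E\Pb_{[1]}$ is
nonnegative and irreducible. By the Perron--Frobenius theorem, the
smallest eigenvalue of $E\Pb_{[1]}$ is simple, with a positive unit
eigenvector $\zb$ that does not depend on $\xi$. By the strong law of
large numbers, the last eigenvector of $\overline\Pb$ converges to $\zb$
up to sign. This eigenvector is orthogonal to the range of $\Pb$, so
\[
\liminf_{N\to\infty}\|(\Ib-\Pb)\Ab\|_F^2\ge\|\Ab^\top\zb\|^2
\ge(m-1)z_1^2 .
\]
The right side exceeds $\Gamma T_1$ for small $\xi$.
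\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{a:oracle}

\begin{proof}
By \eqref{eq:adm}, the range of $\Mb-\Hb$ lies in the kernel of
$\Ib-\Mb$, which lies in the range of $\Pb$. Since
$\0\preceq\Mb-\Hb\preceq\Ib$, we obtain $\Mb-\Hb\preceq\Pb$, that is,
$\Ib-\Pb\preceq\Kb$.

Put $\rho=cN\ell/(r|{\mathcal I}|)<1$. Fix $\xb\in\mathbb R^m$, and
define
\[
\overline\yb=\frac1{|{\mathcal I}|}\sum_{i\in{\mathcal I}}\Pb_\ii\xb,
\qquad b=\|\xb-\overline\yb\|,\qquad
s^2=\frac1{|{\mathcal I}|}\sum_{i\in{\mathcal I}}
\|\Pb_\ii\xb-\overline\yb\|^2+\eta\|\xb\|^2 .
\]
Apply \eqref{eq:bal} with $\yb_i=(N/|{\mathcal I}|)\Pb_\ii\xb$ for
$i\in{\mathcal I}$ and $\yb_i=\0$ otherwise. Since
$\Hb\preceq\Kb\preceq\Ib$,
\[
\|\overline\yb\|_\Kb^2\le\frac\rho{|{\mathcal I}|}
\sum_{i\in{\mathcal I}}\|\Pb_\ii\xb\|_{\Hb+\eta\Ib}^2
\le\rho\big(\|\overline\yb\|_\Kb^2+s^2\big).
\]
The triangle and Cauchy--Schwarz inequalities now give
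\[
\|\xb\|_{\Ib-\Pb}^2\le\|\xb\|_\Kb^2\le
\Big(b+\sqrt{\frac\rho{1-\rho}}\;s\Big)^2\le\frac{b^2+s^2}{1-\rho}.
\]
Finally, $b^2+s^2=|{\mathcal I}|^{-1}\sum_{i\in{\mathcal I}}
\|\xb-\Pb_\ii\xb\|^2+\eta\|\xb\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{a:stab}

\begin{proof}
The function $h(s)/s^{\nu-1}$ is nonincreasing. For $0<s<t$, it follows
that
\[
h(t)-h(s)\le h(t)\big(1-(s/t)^{\nu-1}\big)\le\nu h(t)(t-s)/t .
\]
Consequently, for all distinct $s,t>0$,
\begin{equation}\label{eq:dd}
\frac{h(t)-h(s)}{t-s}\le\nu\Big(\frac{h(t)}s+\frac{h(s)}t\Big).
\end{equation}

Let $0<|v|\le\gamma$. The matrices $\Sb$ and $\Sb_v=(\Sb-\Eb)+e^v\Eb$
have the same range, and it contains the range of $\Eb$. We restrict all
three matrices to this range, so that $\Sb$ and $\Sb_v$ are invertible.
Let $(s_b,\xb_b)$ and $(t_a,\wb_a)$ be orthonormal eigenpairs of $\Sb$
and $\Sb_v$, respectively. From
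$(t_a-s_b)\wb_a^\top\xb_b=(e^v-1)\wb_a^\top\Eb\xb_b$, we get
\begin{align*}
g(v)-g(0)&=\sum_{a,b}\big(h(t_a)-h(s_b)\big)
(\wb_a^\top\xb_b)(\wb_a^\top\Eb\xb_b)\\
&=(e^v-1)\sum_{t_a\ne s_b}\frac{h(t_a)-h(s_b)}{t_a-s_b}
(\wb_a^\top\Eb\xb_b)^2 .
\end{align*}
By \eqref{eq:dd}, the last sum is at most
\[
\nu\tr\big(h(\Sb_v)\Eb\Sb^{-1}\Eb\big)
+\nu\tr\big(h(\Sb)\Eb\Sb_v^{-1}\Eb\big)
\le\nu\big(g(v)+e^{-v}g(0)\big).
\]
Here we used $\Eb\preceq\Sb$ and $e^v\Eb\preceq\Sb_v$, which imply
$\Eb\Sb^{-1}\Eb\preceq\Eb$ and $\Eb\Sb_v^{-1}\Eb\preceq e^{-v}\Eb$. Both
$|e^v-1|$ and $|1-e^{-v}|$ are at most $e^\gamma-1=\zeta/(5\nu)$.
Therefore
\[
{\rm sign}(v)\,\big(g(v)-g(0)\big)\le\frac\zeta5\big(g(v)+g(0)\big).
\]
The lemma follows because $(1+\zeta/5)/(1-\zeta/5)\le e^{\zeta/2}$ for
$\zeta\le1$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:alg} and~\ref{thm:key}}
\label{a:alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
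(i) \emph{Each rescaling decreases $\Phi$.} Step~\ref{st:rot} changes
neither $\Sb$ nor $\Phi$. Suppose that a pass selects $J$ columns, and
let $\Eb$ be the sum of $\yb\yb^\top$ over them. Let $\Phi(v)$ be the
objective after these columns are multiplied by $e^{v/2}$. Since $f$ is
continuously differentiable,
\[
\Phi'(v)=e^v\big(g(v)+\eta\tr\Eb\big)-\theta J,
\]
where $g$ is as in Lemma~\ref{lem:stab}. The sum of the selected scores
is $g(0)+\eta\tr\Eb$. Also $\zeta/(6\nu)\le\gamma\le\zeta/10$, because
$\nu\ge2$.

If the selected scores exceed $e^\zeta\theta$, the lemma gives
$\Phi'(v)\ge(e^{2\zeta/5}-1)\theta J$ on $[-\gamma,0]$. If they are below
$e^{-\zeta}\theta$, it gives $\Phi'(v)\le-(1-e^{-2\zeta/5})\theta J$ on
$[0,\gamma]$. In both cases, the pass decreases $\Phi$ by at least
\begin{equation}\label{eq:dec}
\frac{\gamma\zeta\theta J}4\ge\frac{\zeta^2\theta J}{24\nu}.
\end{equation}

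(ii) \emph{The total decrease is bounded.} Let $\ell_+\le N\ell$ be the
total number of columns. Initially $\Sb=\overline\Pb$ has trace at most
$\ell$. Since $f(s)\le s$, the initial objective is at most
$2\ell+\theta\ell_+\log N$. For $x>0$, we have
$\eta x-\theta\log x\ge-\theta\log(\theta/\eta)$. Apply this to the
eigenvalues of each $\Yb_\ii^\top\Yb_\ii$ and use $f\ge0$. It follows
that $\Phi\ge-\theta\ell_+\log(\theta/\eta)$ at all times. Since
$N\theta\le r$ and $\ell\le r\le3\theta N\ell$, the total decrease is at
most
\[
2\ell+\theta\ell_+\log(N\theta/\eta)
\le\theta N\ell\big(6+\log(r/\eta)\big).
\]
Together with \eqref{eq:dec}, this proves termination and the stated
count.

(iii) \emph{The output satisfies \eqref{eq:adm}.} At termination,
\begin{equation}\label{eq:stop}
e^{-\zeta}\theta\Ib\preceq\Yb_\ii^\top(h(\Sb)+\eta\Ib)\Yb_\ii
\preceq e^\zeta\theta\Ib\qquad\mbox{for all }i.
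\end{equation}
On an eigenvector of $\Sb$ with eigenvalue $s$, the matrices
$(\Mb,\Hb,\Kb)$ act as $(s^\nu,s^\nu,1)$ if $s\le1$ and as $(1,1/s,1/s)$
if $s\ge1$. This gives the first two conditions in \eqref{eq:adm}. It
also gives $\Mb=\Sb h(\Sb)$, so by \eqref{eq:stop},
\[
\tr\Mb=\sum_i\tr\big(\Yb_\ii^\top h(\Sb)\Yb_\ii\big)
\le e^\zeta\theta N\ell=r .
\]

(iv) \emph{The output satisfies \eqref{eq:bal}.} We have
$s^{\nu-1}\le e^\zeta s^\nu$ for $s\ge e^{-\zeta}$, and
$s^{\nu-1}\le\eta$ for $s\le e^{-\zeta}$. Hence
$h(\Sb)\preceq e^\zeta\Hb+\eta\Ib$. Moreover,
$\Kb^{1/2}\Sb\Kb^{1/2}\preceq\Ib$, so the matrix
$\Kb^{1/2}[\Yb_{[1]},\dots,\Yb_{[N]}]$ has spectral norm at most one.
Write $\yb_i=\Yb_\ii\tb_i$. By \eqref{eq:stop},
\[
\Big\|\sum_i\yb_i\Big\|_\Kb^2\le\sum_i\|\tb_i\|^2
\le\frac{e^\zeta}\theta\sum_i\|\yb_i\|_{h(\Sb)+\eta\Ib}^2
\le e^{3\zeta}\,\frac{N\ell}r\sum_i\|\yb_i\|_{\Hb+2\eta\Ib}^2 .
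\]
Dividing by $N^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Apply Theorem~\ref{thm:alg} with $\zeta=\eta=1/j$ for $j=2,3,\dots$. The
pairs satisfying \eqref{eq:adm} form a compact set, so a subsequence of
the outputs converges to such a pair. For each fixed choice of the
$\yb_i$, inequality \eqref{eq:bal} passes to the limit with $c=1$ and
$\eta=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kappa}}\label{a:kappa}

\begin{proof}
The matrix $\Gb=\Vb_k^\top\Omegab\Omegab^\top\Vb_k$ has mean $\Ib$ and
rank at most $\ell$. By \eqref{eq:kappa},
$\Ib\preceq E\Gb^2\preceq\kappa\Ib$, and
$\kappa k\ge E\tr\Gb^2\ge E(\tr\Gb)^2/\ell\ge k^2/\ell$. This proves the
first assertion.

Put $\Wb=\Vb_k\Vb_k^\top$. If the columns of $\sqrt\ell\,\Omegab$ are
independent copies of $\omegab$ with $E(\omegab\omegab^\top)=\Ib$, then
\[
\ell\,E(\Omegab\Omegab^\top\Wb\Omegab\Omegab^\top)
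=(\ell-1)\Wb+E\{(\omegab^\top\Wb\omegab)\,\omegab\omegab^\top\}.
\]
In case (a), the last term is diagonal with entries
$\Wb_{jj}/p_j\le\mu k$. In case (b), it equals $k\Ib+2\Wb$.

In case (c), let $d_a$ be the signs. For unit vectors $\xb$ and $\vb$,
\[
\xb^\top\Omegab\Omegab^\top\vb=\xb^\top\vb
+\sum_{a<b}d_ad_b(\Rb\Rb^\top)_{ab}(x_av_b+x_bv_a).
\]
The terms of the sum are centered and uncorrelated. Hence $\Omegab$ is
isotropic, and the variance of the sum is at most
\[
\frac1\ell\sum_{a<b}(x_av_b+x_bv_a)^2
\le\frac{1+(\xb^\top\vb)^2}\ell .
\]
Summing over the columns $\vb$ of $\Vb_k$ gives
$E\|\Vb_k^\top\Omegab\Omegab^\top\xb\|^2\le1+(k+1)/\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slln} and
Corollary~\ref{cor:trunc}}\label{a:slln}

Number the subspaces so that the genuine ones come first. Let
$\Zb_1,\dots,\Zb_{N_0}$ be any $m\times k$ matrices with
$\range(\Zb_i)\subseteq\range(\Ab\Omegab_\ii)$, and put
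\[
\overline\Zb=\frac1{N_0}\sum_{i\le N_0}\Zb_i,\qquad
\widehat\Sb=\frac1{N_0}\sum_{i\le N_0}\Zb_i\Zb_i^\top .
\]
Apply \eqref{eq:bal} with $\yb_i=(N/N_0)\Zb_i\eb_j$ for $i\le N_0$ and
$\yb_i=\0$ for $i>N_0$. Summing over $j\le k$ gives
\begin{equation}\label{eq:mat}
\|\overline\Zb\|_\Kb^2\le\frac{c\,\ell}{\alpha r}
\tr\big((\Hb+\eta\Ib)\widehat\Sb\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:slln}]
Take $\Zb_i=\Ab\Omegab_\ii\Omegab_\ii^\top\Vb_k$. By \eqref{eq:kappa} and
the strong law of large numbers, with probability one
\[
\overline\Zb\to\Ab\Vb_k,\qquad
\widehat\Sb\to E(\Zb_1\Zb_1^\top)\preceq\kappa\Ab\Ab^\top .
\]
The coefficient in \eqref{eq:mat} is at most $1/\kappa$, and $\Hb_N$ and
$\Kb_N$ lie between $\0$ and $\Ib$. Therefore
\[
\|\Ab_k\|_{\Kb_N}^2=\|\Ab\Vb_k\|_{\Kb_N}^2
\le\|\Ab\|_{\Hb_N}^2+\eta\|\Ab\|_F^2+o(1),
\]
where the term $o(1)$ depends only on the genuine sketches. Now apply
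\eqref{eq:link}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trunc}]
Since $\0\preceq\Mb\preceq\Ib$ and $\tr\Mb\le r$, we have
$\|\Ab-\Ab_k\|_\Mb^2\le\sum_{j=k+1}^{k+r}\sigma_j^2$. The equality in
\eqref{eq:link} then gives the first bound. Among matrices of rank at
most $k$ with columns in the range of $\Pb$, the matrix $\widehat\Ab_k$
is closest to $\Ab$ in the Frobenius norm. Hence
\[
\|\Ab-\widehat\Ab_k\|_F^2\le\|\Ab-\Pb\Ab_k\|_F^2
=T_k+\|(\Ib-\Pb)\Ab_k\|_F^2,
\]
which gives the second bound. The third follows from
$\Ab\Ab^\top\preceq\Ab_k\Ab_k^\top+\sigma_{k+1}^2\Ib$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{a:rate}

We use three known inequalities.
\begin{itemize}
\item[(F1)] \cite[Theorem 6.6.1]{tropp}. Let $\Xb_i$ be independent
symmetric $k\times k$ matrices with mean zero, $\Xb_i\preceq\Ib$, and
$\sum_iE\Xb_i^2\preceq v\Ib$. For $t>0$,
\[
\Pr\Big\{\lambda_{\max}\Big(\sum_i\Xb_i\Big)\ge t\Big\}
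\le k\exp\Big(-\frac{t^2/2}{v+t/3}\Big).
\]
\item[(F2)] \cite[Theorem 7.2.1]{tropp}. Let $\Xb_i$ be independent, with
$\0\preceq\Xb_i\preceq R\Ib$ and $\sum_iE\Xb_i\preceq\beta\Db$, where
$\0\preceq\Db\preceq\Ib$ and $\tr\Db\le d$. For $u\ge R/\beta$,
\[
\Pr\Big\{\lambda_{\max}\Big(\sum_i\Xb_i\Big)\ge(1+u)\beta\Big\}
\le2(d+1)\Big(\frac{e^u}{(1+u)^{1+u}}\Big)^{\beta/R}.
\]
This form is obtained by raising the largest eigenvalue of $\Db$ to one.
\item[(F3)] \cite[Theorem 3.2]{rv}. Let $\Omegab$ have independent
Gaussian or uniform sign entries of variance $1/\ell$, and let $\Xb$ be
fixed with $\|\Xb\|_\spn\le1$. For $u\ge0$, with probability at least
$1-2e^{-u}$,
\[
\|\Xb\Omegab\|_\spn^2\le C(\ell+\|\Xb\|_F^2+u)/\ell .
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:kappa}, $k\le\kappa\ell\le r$ and $\kappa\ge1$. Define
\[
\lambda=\frac{\varepsilon T_k}{2r},\qquad
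\Bb=(\Ab\Ab^\top+\lambda\Ib)^{-1/2}\Ab,\qquad
d=k+\frac{T_k}\lambda\le\frac{3r}\varepsilon,\qquad
\delta_0=\frac\varepsilon{200\kappa}.
\]
Then $\|\Bb\|_\spn\le1$ and $\|\Bb\|_F^2\le d$. Let
$\Xib_i=\Omegab_\ii\Omegab_\ii^\top\Vb_k$, so that $E\Xib_i=\Vb_k$ and
$E(\Xib_i\Xib_i^\top)\preceq\kappa\Ib$. We first prove the conclusion
under the assumption that some $b>0$ satisfies
\begin{equation}\label{eq:b}
\Pr\{\|\Bb\Xib_1\|_\spn^2>b\}\le\delta_0,\qquad
N_0\ge C\Big\{\Big(\frac b\kappa+\kappa\Big)L
+\frac\kappa{\varepsilon\delta}\Big\},
\end{equation}
with $C$ sufficiently large.

(i) \emph{Truncation.} Let $\chi_i$ be the indicator of
$\|\Bb\Xib_i\|_\spn^2\le b$, and use $\Zb_i=\chi_i\Ab\Xib_i$ in
\eqref{eq:mat}. Write
$\overline\Zb=\Ab\Vb_k\overline\Gb+\overline\Fb$, where $\overline\Gb$
and $\overline\Fb$ are the averages of
\[
\Gb_i=\chi_i\Vb_k^\top\Xib_i\succeq\0,\qquad
\Fb_i=\chi_i(\Ab-\Ab_k)\Xib_i .
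\]
Let $\Rb=E\{(1-\chi_1)\Xib_1\}$. For a unit vector $\xb$, the
Cauchy--Schwarz inequality gives
$\|\Rb^\top\xb\|^2\le\delta_0E\|\Xib_1^\top\xb\|^2\le\delta_0\kappa$.
Thus $\|\Rb\|_\spn^2\le\varepsilon/200$.

(ii) \emph{The leading part.} The mean $E\Gb_1=\Ib-\Vb_k^\top\Rb$ lies
between $\frac{11}{12}\Ib$ and $\Ib$, and $E\Gb_1^2\preceq\kappa\Ib$.
Apply (F1) to $\Xb_i=E\Gb_1-\Gb_i$ with $v=N_0\kappa$ and $t=N_0/12$.
Except with probability $k\exp(-N_0/(296\kappa))\le\delta/3$,
\begin{equation}\label{eq:e1}
\overline\Gb\succeq\tfrac56\Ib .
\end{equation}

(iii) \emph{The trailing part.} Since $(\Ab-\Ab_k)\Vb_k=\0$, we have
$E\overline\Fb=-(\Ab-\Ab_k)\Rb$, so
$\|E\overline\Fb\|_F^2\le\varepsilon T_k/200$. Also
$E\|\overline\Fb-E\overline\Fb\|_F^2\le\kappa T_k/N_0$. By Markov's
inequality and \eqref{eq:b},
$\|\overline\Fb-E\overline\Fb\|_F^2\le\varepsilon T_k/200$ except with
probability $\delta/3$. In that case,
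\begin{equation}\label{eq:e2}
\|\overline\Fb\|_F^2\le\varepsilon T_k/50 .
\end{equation}

(iv) \emph{The second moment.} Apply (F2) to
$\Xb_i=\chi_i\Bb\Xib_i\Xib_i^\top\Bb^\top$ with $R=b$, $\beta=N_0\kappa$,
$\Db=\Bb\Bb^\top$, and $u=1/6$. The condition $u\ge R/\beta$ follows from
\eqref{eq:b}. Except with probability
$2(d+1)\exp(-N_0\kappa/(108b))\le\delta/3$,
\begin{equation}\label{eq:e3}
\widehat\Sb\preceq\tfrac76\kappa(\Ab\Ab^\top+\lambda\Ib).
\end{equation}

(v) \emph{The error bound.} The events \eqref{eq:e1}--\eqref{eq:e3}
involve only the genuine sketches. Suppose that they hold, and let
$(\Hb,\Mb)$ be any $(c,\eta)$-balanced pair of size $r$. The coefficient
in \eqref{eq:mat} is at most $1/(2\kappa)$. Since $\tr\Hb\le r$ and
$\lambda\le\|\Ab\|_F^2$,
\[
\|\overline\Zb\|_\Kb^2\le\tfrac7{12}
\big(\|\Ab\|_\Hb^2+\tfrac12\varepsilon T_k+2m\eta\|\Ab\|_F^2\big).
\]
By \eqref{eq:e1} and $\Kb\preceq\Ib$,
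\[
\tfrac{25}{36}\|\Ab_k\|_\Kb^2\le\|\Ab\Vb_k\overline\Gb\|_\Kb^2
=\|\overline\Zb-\overline\Fb\|_\Kb^2
\le\tfrac76\|\overline\Zb\|_\Kb^2+7\|\overline\Fb\|_F^2 .
\]
We have $\frac{36}{25}\cdot\frac76\cdot\frac7{12}<1$ and
$\frac{36}{25}\cdot\frac7{50}<\frac12$. With \eqref{eq:e2}, we obtain
\[
\|\Ab_k\|_\Kb^2\le\|\Ab\|_\Hb^2+\varepsilon T_k+2m\eta\|\Ab\|_F^2,
\]
and \eqref{eq:link} gives the claimed bound.

(vi) \emph{The choice of $b$.} In all three cases $\Psi\ge L$, and
$\kappa\ell\le r$. Thus \eqref{eq:N} implies the second condition in
\eqref{eq:b} whenever
\begin{equation}\label{eq:bb}
\frac b\kappa\le\frac{Cr\Psi}{\varepsilon\ell}.
\end{equation}
It remains to find such a $b$ that satisfies the first condition.

In case (a), $E\|\Bb\Xib_1\|_F^2\le\kappa d$. By Markov's inequality, we
may take $b=\kappa d/\delta_0$. Then
$b/\kappa\le600\kappa r/\varepsilon^2\le600r^2/(\varepsilon^2\ell)$,
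which gives \eqref{eq:bb}.

In the other cases, we use
$\|\Bb\Xib_1\|_\spn\le\|\Bb\Omegab_{[1]}\|_\spn
\|\Vb_k^\top\Omegab_{[1]}\|_\spn$ and bound each factor except with
probability $\delta_0/2$. In case (b), apply (F3) with
$u=\log(4/\delta_0)\le C\min(L,r/\varepsilon)$. We get
\[
\|\Bb\Omegab_{[1]}\|_\spn^2\le\frac{Cr}{\varepsilon\ell},\qquad
\|\Vb_k^\top\Omegab_{[1]}\|_\spn^2\le C\kappa L,
\]
and the product gives \eqref{eq:bb}.

In case (c), the assumptions imply
\[
\|\Bb\eb_j\|^2\le\|\Vb_k^\top\eb_j\|^2
+\|(\Ab-\Ab_k)\eb_j\|^2/\lambda\le\mu d\,p_j .
\]
For $\Xb=\Bb$ or $\Xb=\Vb_k^\top$, the matrix
$\Xb\Omegab_{[1]}\Omegab_{[1]}^\top\Xb^\top$ is a sum of $\ell$
independent positive semidefinite matrices. Their norms are at most
$R=\mu d/\ell$ or $R=\mu k/\ell$, respectively. Apply (F2) with
$\beta=1$, $\Db=\Xb\Xb^\top$, and $1+u=e^2+R\log(4(d+1)/\delta_0)$. The
failure probability is at most $2(d+1)e^{-(1+u)/R}\le\delta_0/2$. Since
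$\kappa\ge\max(1,\mu k/\ell)$, we get
\[
\|\Bb\Omegab_{[1]}\|_\spn^2\le\frac{C\mu rL}{\varepsilon\ell},\qquad
\|\Vb_k^\top\Omegab_{[1]}\|_\spn^2\le C\kappa L .
\]

In all three cases, the bounds just obtained are stronger than
\eqref{eq:bb} by a factor $L$: they give
$(b/\kappa)L\le Cr\Psi/(\varepsilon\ell)$. It is this stronger form that
is needed, because the second condition in \eqref{eq:b} multiplies
$b/\kappa$ by $L$. With it, \eqref{eq:N} implies \eqref{eq:b}, and the
proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{a:lower}

\begin{proof}
For a rule of size $s$ and any distribution of the list,
$\tr E\Pb\le s$. Hence some index $j$ satisfies
\begin{equation}\label{eq:miss}
E\|(\Ib-\Pb)\eb_j\|^2\ge1-s/m .
\end{equation}
In each part, we construct matrices that produce the same distribution
of the list, and we choose among them according to $j$.

(a) Let $n=\kappa\ell$ and $m=n/\alpha$. Divide the columns of $\Ib_n$
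into $\kappa$ groups of size $\ell$, and let $\Omegab$ be $\sqrt\kappa$
times a uniformly chosen group. Then \eqref{eq:kappa} holds whenever
$\Vb_k\Vb_k^\top$ is diagonal. Write
$\Ib_m=[\Eb_1,\dots,\Eb_{1/\alpha}]$ with blocks of $n$ columns. Let the
list contain $\alpha N$ independent copies of $\range(\Eb_t\Omegab)$ for
each $t$.

Choose $j$ as in \eqref{eq:miss}, and let $\Eb_t$ be the block that
contains $\eb_j$. Put $\Ab=\Eb_t\Db$, where $\Db$ is diagonal. Let $k$
diagonal entries equal one, including the one that multiplies $\eb_j$,
and let the others equal $\xi\in(0,1)$. Since
$\range(\Ab\Omegab)=\range(\Eb_t\Omegab)$, the list follows the sampling
model for $\Ab$, with the other batches as faults. The expected squared
error is at least $1/m$, whereas $T_k=(n-k)\xi^2$. Let $\xi\to0$.

(b) Take $m=n=\mu k$ and $\Ab=\Db$ as in (a). The coherence is
$n/k=\mu$, and the distribution of the sampled ranges does not depend on
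$\Db$. The same argument applies.

(c) Let $n=(2\mu)^m$, and index the columns of an $m\times n$ matrix
$\Wb$ by $(a_1,\dots,a_m)\in\{1,\dots,2\mu\}^m$. The $t$th entry of a
column is $1$ if $a_t=1$, $-1$ if $a_t=2$, and $0$ otherwise. Choose $j$
as in \eqref{eq:miss} for uniform column sampling from $\Wb$. Obtain
$\Ab$ by multiplying every column whose $j$th entry is zero by
$\mu^{-1/2}$. This does not change the sampled ranges.

The rows of $\Ab$ are orthogonal, because exchanging the values $1$ and
$2$ of $a_t$ changes the sign of row $t$ and preserves the other rows.
Row $j$ has squared length $n/\mu$, and every other row has squared
length $(n/\mu)(2\mu-1)/\mu^2$. Hence $\ub_1=\eb_j$ and
\[
\sigma_2^2/\sigma_1^2=(2\mu-1)/\mu^2<\min(1,2/\mu).
\]
The first right singular vector is proportional to row $j$. Its squared
entries are $0$ or $\mu/n$, so the coherence is $\mu$. The remaining
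claim is \eqref{eq:miss}.
\end{proof}

\end{document}
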